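\documentclass[a4paper]{amsart}

\usepackage{amssymb,amsmath,amsthm}

\newcommand{\p}{{\mathbb P}}
\newcommand{\e}{{\mathbb E}}
\newcommand{\D}{{\mathrm d}}
\newcommand{\R}{\mathbb R}
\newcommand{\eqd}{\stackrel{\rm d}{=}}
\newcommand{\tV}{\widetilde V}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}
\title[Splitting queues with mutual assistance]{Splitting two queues with mutual assistance into independent systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two queues that help each other when idle are known to satisfy a stochastic decomposition at the boundary of the quadrant. We ask whether the queueing system itself can be decomposed, and show that it can. The driver is any bivariate L\'evy process with no negative jumps and no non-decreasing coordinate, and the two assistance rates have product below one. Such a pair of rates corresponds to an interval. For every finite partition of this interval, the workload process is a sum of independent systems of the same kind, one for each subinterval, run on suitable clocks. If each queue is stable on its own, this yields a sample path proof of the known queueing identity and a decomposition of the whole stationary workload vector. If, in addition, the input is compound Poisson, the splitting amounts to a simple labelling of customers, and the stationary results transfer to the risk model with mutual deficit coverage whose transfer costs have product above one.
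\end{abstract}

\keywords{Keywords: coupled processor, fluid network, oblique reflection, path decomposition, face measure, generalized processor sharing, duality}

\section{Introduction}
Consider two queues where server $i$, when idle, gives a multiple $\rho_i$ of its capacity to the other server. Ivanovs~\cite{iv} studied a random variable $V_{\rho_1,\rho_2}$ describing the stationary workload of the first queue while the second is empty. For independent inputs, individually stable queues and $\rho_1\rho_2<1$ he proved that
\begin{equation}\label{eq:iv}
V_{\rho_1,\rho_2}+V'_{0,0}\eqd V_{\rho_1,0}+V'_{0,\rho_2},
\end{equation}
with independent summands. The proof inspects a formula for the transform, and the summands are not visible in the queue.

Identity~\eqref{eq:iv} concerns one distribution on one face of the quadrant. We ask whether the \emph{system} decomposes: is its workload process assembled from independent systems with other assistance rates? The answer is positive, and the two inputs need not be independent. We encode $(\rho_1,\rho_2)$ by an interval $(a,b)\subset(0,1)$. The systems belonging to adjacent intervals $(a,p)$ and $(p,b)$ then have a pair of exactly opposite reflection vectors, attached to different faces. Run two such independent systems on clocks that keep the corresponding regulators equal. These two regulators cancel, and the sum of the workloads turns out to be the system belonging to $(a,b)$; see Theorem~\ref{thm:split}.

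For individually stable queues this has several consequences. Identity~\eqref{eq:iv} becomes inclusion--exclusion for intervals. The joint stationary workload decomposes as well (Theorem~\ref{thm:stat}). In the limit of fine partitions, it is the workload of a work-conserving system with a random parameter of explicit law, plus two conditionally independent, infinitely divisible terms (Theorem~\ref{thm:cont}). For compound Poisson input, all the systems with $\rho_1\rho_2<1$ can be observed simultaneously inside two queues which do not assist each other at all (Theorem~\ref{thm:labels}). For the same input, a time reversal links the queue to the risk model of~\cite{ib}, provided the transfer costs satisfy $r_1r_2>1$ (Theorem~\ref{thm:risk}).

Earlier exact results on this queueing model are mostly analytic. They use boundary value problems~\cite{fi,cb,cohen}, Wiener--Hopf factors for independent L\'evy inputs~\cite{bi}, or contour integrals in the Brownian case~\cite{fr}. Probabilistic decompositions of a stationary workload vector are available for certain tree networks in which the queues empty in a fixed order~\cite{ddr}. Running independent processes so as to match their local times is a known device, used for continuous bandits~\cite{mandelbaum} and skew Brownian motions~\cite{bbkm}; see also Remark~\ref{rem:bm}. What appears to be new is that obliquely reflected L\'evy processes in the quadrant are closed under this operation.

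We set up the models in \S\ref{sec:models}, state the results in \S\ref{sec:results} and prove them in \S\ref{sec:proofs}. The labelling of customers is the subject of \S\ref{sec:labels}.

\section{The models}\label{sec:models}
Let $Y=(Y_1,Y_2)$ be a L\'evy process in $\R^2$. We always assume that \emph{neither coordinate has negative jumps, and neither coordinate is non-decreasing}. The dependence between the coordinates is arbitrary. Put $\psi(s)=\log\e e^{-s\cdot Y(1)}$ for $s\in\R_+^2$, and $\psi_1(\theta)=\psi(\theta,0)$. For $p\in[0,1]$ define
\[v_p=(-p,1-p),\qquad n_p=(1-p,p),\qquad\text{so that}\quad n_p\cdot v_q=p-q.\]

\subsection{Coupled queueing processes}
Let $0\le a<b\le1$. An \emph{$(a,b)$-system} consists of a copy of $Y$, called its driver, an independent initial state $W(0)\in\R_+^2$, and the solution of the Skorokhod problem
\begin{equation}\label{eq:sp}
W(t)=W(0)+Y(t)+L(t)v_a-M(t)v_b\in\R_+^2,\qquad \int_0^\infty W_2\,\D L=\int_0^\infty W_1\,\D M=0.
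\end{equation}
The regulators $L,M$ are continuous, non-decreasing and start at $0$. The unused capacities of the two servers are $bM$ and $(1-a)L$. Hence this is the model of~\cite{bi,iv} with assistance rates
\[\rho_1=\frac{1-b}{b},\qquad \rho_2=\frac{a}{1-a}.\]
Intervals correspond one-to-one to pairs $\rho_1,\rho_2\in[0,\infty)$ with $\rho_1\rho_2<1$. A shorter interval means more assistance, and $(0,1)$ means none. Interchanging the queues turns $(a,b)$ into $(1-b,1-a)$ and interchanges $L$ and $M$; this is what we mean by symmetry.

We use the standard properties of the reflection map~\cite{hr}, \cite[Ch.~14]{whitt}. For every c\`adl\`ag path without negative jumps, \eqref{eq:sp} has a unique solution. It is a non-anticipating function of $W(0)+Y$, Lipschitz in the uniform norm on bounded intervals. The regulators are \emph{minimal}: if non-negative non-decreasing $\bar L,\bar M$ keep $W(0)+Y+\bar Lv_a-\bar Mv_b$ in $\R^2_+$ on $[0,T]$, then $L\le\bar L$ and $M\le\bar M$ there. Since $v_a-v_b=(b-a)(1,1)$, minimality gives
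\begin{equation}\label{eq:bound}
L(t),M(t)\le \sup_{u\le t}|Y(u)|/(b-a).
\end{equation}
Moreover, $W_i$ is the one-dimensional reflection of $W_i(0)+Y_i$ minus a non-decreasing function. So $W$ is dominated by the workload of the $(0,1)$-system with the same driver and initial state.

\subsection{Stationary quantities}
All stationary statements are made under the assumption that each queue is stable on its own:
\begin{equation}\label{eq:stab}
\mu=-\e Y(1)\in(0,\infty)^2.
\end{equation}
Then $W$ has a unique stationary law and converges weakly to it from every initial state~\cite{kw96,kr}. We write $W^{a,b}$ for a vector with this law, and $\e^*$ for expectation in stationarity. Put
\[k_p=n_p\cdot\mu,\qquad m(a,b)=\int_a^b\frac{\D p}{k_p^2}=\frac{b-a}{k_ak_b}.\]
By domination $W(t)/t\to0$ a.s. Multiplying~\eqref{eq:sp} by $n_b$ and by $n_a$ we get, for any initial law,
\begin{equation}\label{eq:rates}
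\frac{L(t)}t\to\frac{k_b}{b-a}=\e^*L(1),\qquad \frac{M(t)}t\to\frac{k_a}{b-a}=\e^*M(1).
\end{equation}
The convergence holds a.s., and also in $L^1$ because~\eqref{eq:bound} gives uniform integrability.

The \emph{face variables} $V^{a,b}$ and $\tV^{a,b}$ are defined in law by
\[\e g(V^{a,b})=\frac{\e^*\int_0^1g(W_1)\,\D L}{\e^*L(1)},\qquad \e g(\tV^{a,b})=\frac{\e^*\int_0^1g(W_2)\,\D M}{\e^*M(1)},\]
and we set $V^{p,p}=\tV^{p,p}=0$. Thus $V^{a,b}$ is the variable $V_{\rho_1,\rho_2}$ in~\eqref{eq:iv}. The Kella--Whitt martingale~\cite{kw92} for $s\cdot W$ gives the kernel equation
\begin{equation}\label{eq:kernel}
m(a,b)\,\psi(s)\,\e e^{-s\cdot W^{a,b}}=\frac{s\cdot v_a}{k_a}\,\e e^{-s_1V^{a,b}}-\frac{s\cdot v_b}{k_b}\,\e e^{-s_2\tV^{a,b}},\qquad s\in\R^2_+.
\end{equation}
This is~\cite[Prop.~1]{bi}, whose proof does not use independence of the coordinates.

\subsection{Work-conserving queues}\label{sec:gps}
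An interval reduced to a point $p\in(0,1)$ corresponds to $\rho_1\rho_2=1$, that is, to generalized processor sharing. We define this model for a general driver through the extended Skorokhod map in a time-dependent interval. By~\cite[Prop.~2.3, Thm.~2.6]{bkr}, this map is uniquely defined for every c\`adl\`ag path and c\`adl\`ag barriers $\ell\le r$. It agrees with ordinary two-sided reflection whenever the latter exists, and it is jointly continuous in the path and the barriers for locally uniform convergence.

Let $y=W(0)+Y$. Let $S$ be the reflection of $n_p\cdot y$ at $0$, and let $\Delta$ be the extended reflection of $y_2-y_1$ in $[-S/(1-p),S/p]$. The workload of the \emph{$(p,p)$-system} is
\[W=\big(S-p\Delta,\;S+(1-p)\Delta\big),\qquad\text{so that}\quad n_p\cdot W=S,\quad W_2-W_1=\Delta.\]
Under~\eqref{eq:stab} it has a unique stationary law (Lemma~\ref{lem:gps}), and $W^{p,p}$ denotes a vector with this law.

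\subsection{Coupled risk processes}\label{sec:riskmodel}
We say that the input is compound Poisson if
\begin{equation}\label{eq:cp}
Y(t)=\sum_{k:\,T_k\le t}J_k-ct,\qquad c=(c_1,c_2)\in(0,\infty)^2,
\end{equation}
where $(T_k)$ is a Poisson process of rate $\lambda$ and the $J_k\in\R_+^2$ are iid and independent of it. In the risk model of~\cite{ib,iv} the capitals of two companies move as $-Y$; here we also allow simultaneous claims. Suppose that a claim leads to the state $y$. If $y_1<0$ the state is replaced by $(0,y_2+r_1y_1)$, and if $y_2<0$ by $(y_1+r_2y_2,0)$. Ruin occurs when the replacement has a negative coordinate. Let $\phi(x)$ be the probability of never being ruined from the capitals $x\in\R_+^2$, and let $U_{r_1,r_2}$ have distribution function $u\mapsto\phi(u,0)$.

\section{Splitting and stochastic decompositions}\label{sec:results}
\subsection{Splitting of sample paths}
Call $w^1,\dots,w^N\in\R_+^2$ \emph{ordered} if $w^j_1w^k_2=0$ whenever $j<k$. Empty states are ordered. Our main result needs neither stability nor moments.

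\begin{thm}\label{thm:split}
Let $0\le a=p_0<\dots<p_N=b\le1$. For $j=1,\dots,N$ let $(Y^j,W^j,L^j,M^j)$ be independent $(p_{j-1},p_j)$-systems with a.s.\ ordered initial states. Almost surely, for every $t\ge0$ the equations
\begin{equation}\label{eq:clocks}
\sigma_1+\dots+\sigma_N=t,\qquad M^j(\sigma_j)=L^{j+1}(\sigma_{j+1}),\quad 1\le j<N,
\end{equation}
have a unique solution $\sigma(t)\in\R_+^N$. The clocks $\sigma_j$ are continuous and non-decreasing, and the states $W^j(\sigma_j(t))$ are ordered for all $t$. The process $\sum_jY^j\circ\sigma_j$ has the law of $Y$ and is independent of the initial states. With this process as the driver,
\begin{equation}\label{eq:sum}
W(t)=\sum_{j=1}^NW^j(\sigma_j(t))
\end{equation}
is the workload of an $(a,b)$-system, and its regulators are $L^1\circ\sigma_1$ and $M^N\circ\sigma_N$.
\end{thm}

We call~\eqref{eq:sum} the \emph{merger} of the $N$ systems. By uniqueness in~\eqref{eq:clocks}, merging a block of consecutive systems first does not change the result. The theorem can also be read backwards. Given an $(a,b)$-system started empty, draw $(Y^1,\dots,Y^N)$ from its conditional law given that the merged driver equals the driver at hand. This splits the given system, on an extension of its probability space, into $N$ independent ones.

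For $N=2$ the mechanism is as follows. While the first system has work in queue~1, the second is frozen with its queue~2 empty. While the second has work in queue~2, the first is frozen with its queue~1 empty. So when the first system is pushed off the horizontal axis, the sum is on that axis too, and likewise for the second system and the vertical axis.

\begin{rem}\label{rem:bm}
Let $(a,b)=(0,1)$, $N=2$, and let $Y$ be a driftless Brownian motion with unit variances. Then $W^1_1\circ\sigma_1-W^2_2\circ\sigma_2$ is the familiar construction of skew Brownian motion from two reflected ones, cf.~\cite{bbkm}. Formally, it solves the skew perturbed Tanaka equation of~\cite{borga} with parameter $p_1$. That equation is tied to flow lines in Liouville quantum gravity~\cite{borga,asy}, where cutting a surface into independent surfaces is a basic operation~\cite{dms}. We do not use this connection.
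\end{rem}

\subsection{Stochastic decompositions in queueing}
In all distributional identities below the summands are independent.

\begin{thm}\label{thm:stat}
Assume~\eqref{eq:stab} and let $0\le a<p<b\le1$. Then
\begin{equation}\label{eq:add}
V^{a,b}\eqd V^{a,p}+V^{p,b},\qquad \tV^{a,b}\eqd \tV^{a,p}+\tV^{p,b},
\end{equation}
and the joint stationary workload is the mixture
\begin{equation}\label{eq:mix}
W^{a,b}\eqd\begin{cases}W^{a,p}+(V^{p,b},0)&\text{with probability } m(a,p)/m(a,b),\\ W^{p,b}+(0,\tV^{a,p})&\text{with probability } m(p,b)/m(a,b).\end{cases}
\end{equation}
\end{thm}

In our notation~\eqref{eq:iv} reads $V^{a,b}+V^{0,1}\eqd V^{0,b}+V^{a,1}$. It follows from~\eqref{eq:add}, now for dependent inputs as well. For independent inputs, \eqref{eq:add} is implicit in the Wiener--Hopf formulas of~\cite{bi,iv}. The two cases in~\eqref{eq:mix} record which of the two merged systems is running at a typical time.

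Refining the partition leads to a canonical form.

\begin{thm}\label{thm:cont}
Assume~\eqref{eq:stab} and let $0\le a<b\le1$. Let $R$ have density $k_p^{-2}/m(a,b)$ on $(a,b)$. Then
\begin{equation}\label{eq:cont}
W^{a,b}\eqd W^{R,R}+\big(V^{R,b},\,\tV^{a,R}\big),
\end{equation}
where the three variables on the right are conditionally independent given $R$. The face variables are infinitely divisible, and for $\theta>0$
\begin{equation}\label{eq:lk}
-\log\e e^{-\theta V^{a,b}}=\int_a^b\Big(\frac{\psi_1(\theta)}{\theta}\,\e e^{-\theta W_1^{p,p}}-\mu_1\Big)\frac{\D p}{p\,k_p}.
\end{equation}
\end{thm}

Given $R$, all the dependence between the two queues sits in the work-conserving term. The law of $R$ involves the driver only through its mean. By~\eqref{eq:cont}, \eqref{eq:lk} and symmetry, the one-parameter family $\rho_1\rho_2=1$ determines the two-parameter family $\rho_1\rho_2<1$ by integration. These two cases lead to different boundary value problems and are treated separately in~\cite{cb}.

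\subsection{Stochastic decompositions in risk}
It is remarked in~\cite{iv} that no simple duality between the two models is at hand, although their parameter regions match under $\rho_1=1/r_2$, $\rho_2=1/r_1$. For $r_1r_2>1$ there is one, in terms of a partial order adapted to the costs. Set
\begin{equation}\label{eq:order}
a=\frac1{1+r_1},\quad b=\frac{r_2}{1+r_2},\qquad w\preceq x\iff n_a\cdot w\le n_a\cdot x\ \text{ and }\ n_b\cdot w\le n_b\cdot x.
\end{equation}

\begin{thm}\label{thm:risk}
Assume~\eqref{eq:stab} and~\eqref{eq:cp}, and let $r_1,r_2\in(0,\infty)$ satisfy $r_1r_2>1$. Then $a<b$ and
\begin{equation}\label{eq:dual}
\phi(x)=\p(W^{a,b}\preceq x),\qquad x\in\R_+^2.
\end{equation}
In particular,
\begin{equation}\label{eq:U}
U_{r_1,r_2}\eqd W_1^{a,b}+r_2W_2^{a,b},\qquad U_{r_1,r_2}\eqd\sup_{t\ge0}\{Y_1(t)+r_2Y_2(t)\}+V^{a,b},
\end{equation}
where the first identity refers to the coordinates of one vector $W^{a,b}$.
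\end{thm}

Inserting~\eqref{eq:mix} or~\eqref{eq:cont} into~\eqref{eq:dual} decomposes the survival probability for arbitrary initial capitals. Also, \eqref{eq:add} and~\eqref{eq:U} show that a higher cost adds an independent amount to the required capital:
\[U_{r_1,r_2}\eqd U_{r_1',r_2}+V^{a,a'},\qquad r_1>r_1'>1/r_2,\quad a'=1/(1+r_1').\]
The law of the added amount does not depend on $r_2$.

The proof of~\eqref{eq:dual} follows the usual time-reversal scheme for monotone recursions~\cite{bs}. See~\cite{bbrw} for the model without assistance, and~\cite{rama} for a network with another notion of ruin.

\section{Proofs via matching of regulators}\label{sec:proofs}
Let $f$ be continuous and non-decreasing. We call $x$ a \emph{flat level} of $f$ if $f$ takes the value $x$ at more than one point. We say that $f$ \emph{rests} at $t$ if it is constant on $[t,t+\varepsilon]$ for some $\varepsilon>0$. There are only countably many flat levels, and the points where $f$ rests form a $\D f$-null set. By right-continuity of $W$, the regulator $L$ rests at $t$ whenever $W_2(t)>0$, and $M$ rests at $t$ whenever $W_1(t)>0$.

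\subsection{The merger}
\begin{lemma}\label{lem:flat}
In an $(a,b)$-system, a fixed $x>0$ is a.s.\ not a flat level of $L$ or of $M$. The level $0$ is a.s.\ not flat for $M$ on $\{W_1(0)=0\}$, and not flat for $L$ on $\{W_2(0)=0\}$.
\end{lemma}
\begin{proof}
By symmetry we consider $M$ only. Let $T=\inf\{t:M(t)\ge x\}$ and work on $\{T<\infty\}$. If $x>0$, then $T$ is predictable because $M$ is continuous, so $Y$ a.s.\ does not jump at $T$. Since $M$ increases in every left neighbourhood of $T$, we get $W_1(T)=W_1(T-)=0$. If $x=0$, then $T=0$ and $W_1(T)=0$ by assumption. In both cases $W_1\ge0$ implies
\[b\,\big(M(T+u)-M(T)\big)\ge-\big(Y_1(T+u)-Y_1(T)\big),\qquad u\ge0.\]
A L\'evy process with no negative jumps which is not non-decreasing enters $(-\infty,0)$ immediately~\cite[Thm.~VII.1]{bertoin}. The strong Markov property now gives $M(T+u)>x$ for all $u>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
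First let $N=2$ and $p=p_1$. We mark the $(a,p)$-system by one prime and the $(p,b)$-system by two. Almost surely:
\begin{itemize}
\item[(A)] $M'$ and $L''$ have no common flat level;
\item[(B)] if $Y'$ jumps at $u$, then $M'(u)$ is not a flat level of $L''$; if $Y''$ jumps at $w$, then $L''(w)$ is not a flat level of $M'$.
\end{itemize}
For positive levels, condition on one system and apply Lemma~\ref{lem:flat} to the other at countably many levels. For the level $0$ in (A), use the lemma together with $W_1'(0)W_2''(0)=0$. If $M'(u)=0$ at a jump time $u>0$, then $0$ is flat for $M'$ and (A) applies. The other half of (B) is symmetric.

\emph{The clocks.} The function $u\mapsto M'(u)-L''(t-u)$ is continuous and non-decreasing on $[0,t]$. It is non-positive at $0$ and non-negative at $t$, so~\eqref{eq:clocks} has a solution. Two solutions $(u,w)$ and $(\bar u,\bar w)$ of $M'(u)=L''(w)$ cannot satisfy $u<\bar u$ and $w>\bar w$, since then
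\[M'(u)\le M'(\bar u)=L''(\bar w)\le L''(w)=M'(u),\]
contrary to (A). Hence the solution $(\sigma'(t),\sigma''(t))$ is unique and both clocks are non-decreasing. They add up to $t$, so they are continuous.

If $L''$ rests at $\sigma''(t)$, then $(\sigma'(t),\sigma''(t)+\varepsilon)$ solves~\eqref{eq:clocks} at time $t+\varepsilon$ for small $\varepsilon$. By uniqueness and symmetry,
\begin{equation}\label{eq:rest}
\begin{aligned}
L''\text{ rests at }\sigma''(t)&\ \Longrightarrow\ \sigma'\text{ rests at }t,\\
M'\text{ rests at }\sigma'(t)&\ \Longrightarrow\ \sigma''\text{ rests at }t.
\end{aligned}
\end{equation}
The two clocks cannot rest simultaneously. Therefore $W_1'(\sigma'(t))W_2''(\sigma''(t))=0$, and the states remain ordered.

\emph{The Skorokhod problem.} Put $Y^\circ=Y'\circ\sigma'+Y''\circ\sigma''$, $L=L'\circ\sigma'$ and $M=M''\circ\sigma''$. When we add the two equations~\eqref{eq:sp}, the terms $-M'(\sigma')v_p$ and $L''(\sigma'')v_p$ cancel. Thus
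\[W=W(0)+Y^\circ+Lv_a-Mv_b\in\R_+^2.\]
Suppose that $W_2(t)>0$. If $W_2'(\sigma'(t))>0$, then $L'$ rests at $\sigma'(t)$. Otherwise $W_2''(\sigma''(t))>0$, and $\sigma'$ rests at $t$ by~\eqref{eq:rest}. In either case $L$ rests at $t$. Hence $\int W_2\,\D L=0$, and symmetrically $\int W_1\,\D M=0$.

\emph{The law of the driver.} We approximate the clocks by lattice paths, as is customary for optional increasing paths~\cite{walsh}. Fix $h>0$ and define $(\sigma_h',\sigma_h'')$, starting from $(0,0)$, as follows. Let $(u,w)$ be its value at a time $t\in h\mathbb Z_+$. During $[t,t+h]$ advance the first clock at unit speed if $M'(u)\le L''(w)$, and the second clock otherwise. Each choice depends only on the initial states and on the blocks of $Y',Y''$ of length $h$ used so far. The next block is therefore independent of these and distributed as $(Y(u))_{u\le h}$. Consequently
\[Y_h=Y'\circ\sigma_h'+Y''\circ\sigma_h''\]
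has the law of $Y$ and is independent of the initial states.

The condition $M'(u)\le L''(w)$ is equivalent to $u\le\sigma'(t)$. So during one step the difference $\sigma_h'-\sigma'$ rises by at most $h$ if it starts non-positive, and falls by at most $h$ if it starts positive. It follows that $|\sigma_h'-\sigma'|=|\sigma_h''-\sigma''|\le h$ at all times.

If $\sigma'$ equals $u$ on an interval, then $M'(u)$ is a flat level of $L''$. By (B), the clock $\sigma'$ thus visits each jump time of $Y'$ at most once, and the same holds for $\sigma''$ and $Y''$. Hence a.s.\ $Y_h(t)\to Y^\circ(t)$ as $h\downarrow0$ for all but countably many $t$. By Fubini's theorem, this convergence holds a.s.\ for each $t$ in a fixed dense set. Since $Y^\circ$ is c\`adl\`ag, it has the law of $Y$ and is independent of the initial states. This settles the case $N=2$.

\emph{Induction.} For $N>2$ merge the first $N-1$ systems, with clocks $\bar\sigma$. The result is an $(a,p_{N-1})$-system with second regulator $\bar M=M^{N-1}\circ\bar\sigma_{N-1}$. It is independent of the last system, and the two initial states are ordered. A vector $\sigma$ solves~\eqref{eq:clocks} exactly when $(\sigma_1,\dots,\sigma_{N-1})=\bar\sigma(t-\sigma_N)$ and $\bar M(t-\sigma_N)=L^N(\sigma_N)$. All the claims now follow from the case $N=2$.
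\end{proof}

\subsection{The workload observed on a face}
From now on we assume~\eqref{eq:stab}, so that $L(\infty)=\infty$. For an $(a,b)$-system define
\[A(x)=\inf\{t:L(t)>x\},\qquad \zeta(x)=W_1(A(x)),\qquad x\ge0.\]
Note that $A(x)$ is the only time at which $L$ equals $x$ and does not rest. In particular, $W(A(x))=(\zeta(x),0)$. The next lemma collects two standard facts from Palm theory.

\begin{lemma}\label{lem:palm}
Let $V=V^{a,b}$.
\begin{itemize}
\item[(i)] For any initial law and bounded continuous $g$, we have $x^{-1}\int_0^x\e g(\zeta(y))\,\D y\to\e g(V)$ as $x\to\infty$.
\item[(ii)] If $W(0)\eqd(V,0)$, then $\zeta(x)\eqd V$ for every $x\ge0$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\ell=\e^*L(1)$ and note that $\int_0^tg(W_1)\,\D L=\int_0^{L(t)}g(\zeta(y))\,\D y$.

(i) The function $H(w)=\e_w\int_0^1g(W_1)\,\D L$ is bounded by~\eqref{eq:bound}. It is continuous, because the reflection map is continuous and $\D L$ does not charge the jump times of $W$. The Markov property and weak convergence of $W(i)$ give
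\[\frac1n\,\e\int_0^{L(n)}g(\zeta(y))\,\D y=\frac1n\sum_{i<n}\e H(W(i))\to\ell\,\e g(V).\]
By~\eqref{eq:rates} we may replace $L(n)$ by $\ell n$.

(ii) Let $g_x(z)=\e_{(z,0)}g(\zeta(x))$. Since $\{y<L(t)\}=\{A(y)<t\}$, the strong Markov property at $A(y)$ yields
\[t\ell\,\e g_x(V)=\e^*\int_0^{L(t)}g_x(\zeta(y))\,\D y=\e^*\int_0^{L(t)}g(\zeta(x+y))\,\D y.\]
The right side differs from $t\ell\,\e g(V)$ by at most $2x\sup|g|$. Divide by $t$ and let $t\to\infty$.
\end{proof}

\begin{lemma}\label{lem:product}
In Theorem~\ref{thm:split} let $W^j(0)\eqd(V^{p_{j-1},p_j},0)$ for all $j$, and let $A$ refer to the merger. Then for every $x\ge0$ the variables $W_1^j(\sigma_j(A(x)))$, $j=1,\dots,N$, are independent and distributed as $V^{p_{j-1},p_j}$.
\end{lemma}
\begin{proof}
For $N=1$ this is Lemma~\ref{lem:palm}(ii). For $N>1$ let one prime refer to the first system and two primes to the merger of the others. At $t=A(x)$ the function $L=L'\circ\sigma'$ does not rest. Hence $L'$ does not rest at $\sigma'(t)$, and $\sigma'$ does not rest at $t$. By~\eqref{eq:rest}, $L''$ does not rest at $\sigma''(t)$. Therefore
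\[\sigma'(t)=A'(x),\qquad \sigma''(t)=A''(y),\qquad\text{where } y=M'(A'(x)).\]
The first variable is thus $\zeta'(x)$, which has the required law by Lemma~\ref{lem:palm}(ii). The level $y$ is determined by the first system. Condition on that system and apply the induction hypothesis at the level $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
By Lemma~\ref{lem:product} with $N=2$, there is an $(a,b)$-system in which $\zeta(x)\eqd V^{a,p}+V^{p,b}$ for every $x$. Lemma~\ref{lem:palm}(i) gives the first identity in~\eqref{eq:add}. The second follows by symmetry.

To prove~\eqref{eq:mix}, merge an $(a,p)$-system started from $(0,\tV^{a,p})$ with an independent $(p,b)$-system started from $(V^{p,b},0)$. These states are ordered. By~\eqref{eq:rates} and~\eqref{eq:clocks},
\[\frac{k_a}{p-a}\,\sigma'(t)=\frac{k_b}{b-p}\,\sigma''(t)+o(t),\qquad\text{and so}\qquad\frac{\sigma'(t)}t\to q:=\frac{m(a,p)}{m(a,b)}\quad\text{a.s.}\]
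For $\D\sigma'$-almost every $u$ the clock $\sigma'$ does not rest at $u$, and then $\sigma''(u)=A''(M'(\sigma'(u)))$ by~\eqref{eq:rest}. For bounded continuous $f$, a change of variables therefore gives
\[\int_0^tf(W)\,\D\sigma'=\int_0^{\sigma'(t)}f\big(W'(u)+(\zeta''(M'(u)),0)\big)\,\D u.\]
Replacing the upper limit by $qt$ changes the expectation by $o(t)$. Given the first system, $\zeta''(M'(u))$ has the law of $V^{p,b}$, by Lemma~\ref{lem:palm}(ii). Since $W'(u)$ converges in law to $W^{a,p}$, we obtain
\[\frac1t\,\e\int_0^tf(W)\,\D\sigma'\to q\,\e f\big(W^{a,p}+(V^{p,b},0)\big).\]
Symmetrically, the integral against $\D\sigma''$ contributes $(1-q)\,\e f(W^{p,b}+(0,\tV^{a,p}))$. The two left sides add up to $t^{-1}\int_0^t\e f(W(u))\,\D u$. This tends to $\e f(W^{a,b})$, because the merger is an $(a,b)$-system.
\end{proof}

\subsection{Short intervals}
\begin{lemma}\label{lem:gps}
For $p\in(0,1)$ the $(p,p)$-system has a unique stationary law. If $a<b$ and $a,b\to p$, then $W^{a,b}$ converges in law to $W^{p,p}$.
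\end{lemma}
\begin{proof}
Take $a_n<b_n$ tending to $p$, a fixed path of $Y$, and initial states $w_n\to w$. Let $(W^n,L^n,M^n)$ solve~\eqref{eq:sp} for these data. We first show that $W^n$ converges uniformly on $[0,T]$ to the workload of the $(p,p)$-system started from $w$.

Write $y^n=w_n+Y$, $y=w+Y$ and $I(t)=\sup_{u\le t}\max(-n_p\cdot y(u),0)$. In the notation of \S\ref{sec:gps} we have $S=n_p\cdot y+I$. Multiplying~\eqref{eq:sp} by $n_{a_n}$ gives
\begin{equation}\label{eq:proj}
0\le n_{a_n}\cdot W^n=n_{a_n}\cdot y^n+(b_n-a_n)M^n.
\end{equation}
Since $M^n$ is non-negative and non-decreasing, $(b_n-a_n)M^n\ge I-o(1)$ uniformly on $[0,T]$.

For the converse bound, choose a step function $\beta$ within $\varepsilon$ of $y_2-y_1$ on $[0,T]$. Write $\beta=\beta_+-\beta_-$ with $\beta_\pm$ bounded, non-negative and non-decreasing, and put
\[\bar L=\frac{I+2\varepsilon}{b_n-a_n}+\beta_-,\qquad \bar M=\frac{I+2\varepsilon}{b_n-a_n}+\beta_+.\]
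Using $y=(n_p\cdot y)(1,1)+(y_2-y_1)v_p$, we find that uniformly on $[0,T]$
\[y^n+\bar Lv_{a_n}-\bar Mv_{b_n}=(S+2\varepsilon)(1,1)+(y_2-y_1-\beta)v_p+o(1).\]
This lies in $\R_+^2$ for large $n$, so minimality gives $(b_n-a_n)M^n\le I+2\varepsilon+o(1)$. Hence $(b_n-a_n)M^n\to I$ uniformly.

By domination the $W^n$ are uniformly bounded on $[0,T]$, so~\eqref{eq:proj} shows that $S^n:=n_p\cdot W^n\to S$ uniformly. Moreover,
\[W^n_2-W^n_1=y^n_2-y^n_1+L^n-M^n\]
is the ordinary reflection of $y_2^n-y_1^n$ in $[-S^n/(1-p),S^n/p]$. Indeed, it is at the lower barrier exactly when $W_2^n=0$, and at the upper barrier exactly when $W^n_1=0$. By continuity of the extended Skorokhod map it converges to $\Delta$. This proves the pathwise claim.

The laws of $W^{a_n,b_n}$ are tight by domination. By the pathwise claim, every limit point is stationary for the $(p,p)$-system. Now run two $(p,p)$-systems with the same driver from different states. Their processes $S$ are ordered, and the larger one hits $0$ because $k_p>0$. At that time both systems are empty, and they coincide afterwards. So the stationary law is unique, and the whole sequence converges to it.
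\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
Put $g(\theta)=1-\e e^{-\theta V^{a,b}}$ and $\tilde g(\theta)=1-\e e^{-\theta\tV^{a,b}}$. Since $k_bv_a-k_av_b=(b-a)\mu$, equation~\eqref{eq:kernel} can be written as
\begin{equation}\label{eq:kernel2}
k_a(s\cdot v_b)\,\tilde g(s_2)-k_b(s\cdot v_a)\,g(s_1)=(b-a)\big(\psi(s)\,\e e^{-s\cdot W^{a,b}}-s\cdot\mu\big).
\end{equation}
Fix $\theta>0$. The choice $s=(\theta,0)$ gives
\begin{equation}\label{eq:g}
a\,k_b\,g(\theta)=(b-a)\Big(\frac{\psi_1(\theta)}\theta\,\e e^{-\theta W_1^{a,b}}-\mu_1\Big).
\end{equation}
We claim that
\begin{equation}\label{eq:lip}
g(\theta),\ \tilde g(\theta)\le C_\theta(b-a)\qquad\text{for all }0\le a<b\le1.
\end{equation}
By symmetry it is enough to treat $g$. For $a\ge1/4$ use~\eqref{eq:g}. For $a<1/4$ and $b\ge1/2$ the bound is trivial. For $a<1/4$ and $b<1/2$, the choice $s=(0,\theta)$ in~\eqref{eq:kernel2} bounds $\tilde g(\theta)$. The choice $s=(\theta,\theta)$ then bounds $g(\theta)$, because $s\cdot v_a\ge\theta/2$.

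By~\eqref{eq:add} and~\eqref{eq:lip}, each face variable is distributed as the row sum of a null array, and so it is infinitely divisible. For the same reasons the function $\Theta(p)=-\log\e e^{-\theta V^{0,p}}$ is Lipschitz on $[0,1]$, and the left side of~\eqref{eq:lk} equals $\Theta(b)-\Theta(a)$. Applying~\eqref{eq:g} and Lemma~\ref{lem:gps} to intervals shrinking to $p\in(0,1)$ identifies $\Theta'(p)$ with the integrand in~\eqref{eq:lk}.

Finally, iterating Theorem~\ref{thm:stat} along a partition $a=p_0<\dots<p_N=b$ yields
\[m(a,b)\,\e e^{-s\cdot W^{a,b}}=\sum_{j=1}^Nm(p_{j-1},p_j)\,\e e^{-s\cdot W^{p_{j-1},p_j}}\,\e e^{-s_1V^{p_j,b}}\,\e e^{-s_2\tV^{a,p_{j-1}}}.\]
The right side is the integral over $(a,b)$ of a step function bounded by $1$, with respect to $k_p^{-2}\,\D p$. Let the mesh tend to $0$. By Lemma~\ref{lem:gps}, \eqref{eq:add} and~\eqref{eq:lip}, the step function converges at every $p\in(a,b)$ to
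\[\e e^{-s\cdot W^{p,p}}\,\e e^{-s_1V^{p,b}}\,\e e^{-s_2\tV^{a,p}}.\]
Dominated convergence gives~\eqref{eq:cont}.
\end{proof}

\subsection{Time reversal}
\begin{proof}[Proof of Theorem~\ref{thm:risk}]
The inequality $a<b$ is equivalent to $r_1r_2>1$. The order~\eqref{eq:order} is generated by the cone
\[C=\{z:\ n_a\cdot z\ge0,\ n_b\cdot z\ge0\}=\{\alpha v_a-\beta v_b:\ \alpha,\beta\ge0\}\supset\R_+^2.\]
Since $n_b\cdot z=n_a\cdot z+(b-a)(z_2-z_1)$, we have
\begin{equation}\label{eq:cone}
z_1\le0,\ n_a\cdot z\ge0\ \Longrightarrow\ z\in C;\qquad z_2\le0,\ n_b\cdot z\ge0\ \Longrightarrow\ z\in C.
\end{equation}
The vectors $n_a$ and $n_b$ are proportional to $(r_1,1)$ and $(1,r_2)$. Hence a state $y$ reached after a claim avoids ruin exactly when $y\in C$. In that case let $\pi(y)$ be the state after the transfer, with $\pi(y)=y$ on $\R_+^2$. We need two equivalences.

\emph{At a claim.} For $w\in\R_+^2$ and $y\in\R^2$,
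\begin{equation}\label{eq:claim}
y\in C\ \text{ and }\ w\preceq\pi(y)\iff w\preceq y.
\end{equation}
The forward implication holds because $y-\pi(y)$ is a non-negative multiple of $v_a$ or of $-v_b$. Conversely, let $w\preceq y$, so that $y\in C$. If $y_1<0$, then $z=\pi(y)-w$ has $z_1\le0$ and $n_a\cdot z=n_a\cdot(y-w)\ge0$. Hence $z\in C$ by~\eqref{eq:cone}. The case $y_2<0$ is symmetric, and the case $y\in\R^2_+$ is trivial.

\emph{Between claims.} Let $w(u)$ be the workload of the $(a,b)$-system started from $w$, after a time $u>0$ without arrivals. For $x\in\R_+^2$,
\begin{equation}\label{eq:drift}
w\preceq x+cu\iff w(u)\preceq x.
\end{equation}
The backward implication follows from $w-cu\preceq w(u)$. Conversely, let $x=w-cu+\alpha v_a-\beta v_b$ with $\alpha,\beta\ge0$. The linear regulators $\alpha t/u$ and $\beta t/u$ move the workload along the segment from $w$ to $x$, which lies in $\R_+^2$. By minimality $L(u)\le\alpha$ and $M(u)\le\beta$, and so $x-w(u)\in C$.

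Fix a horizon $t$ and go backwards from it. At time $t$ the capitals that survive until $t$ form the set $\R_+^2=\{x\in\R^2_+:0\preceq x\}$. By~\eqref{eq:claim} and~\eqref{eq:drift}, this set keeps the form $\{x\in\R_+^2:w\preceq x\}$. A claim $J$ replaces $w$ by $w+J$, and a period of length $u$ without claims replaces $w$ by $w(u)$. So $w$ evolves as the $(a,b)$-system started empty and driven by the time-reversed input, which has the original law. The probability of survival until $t$ is therefore
\[\phi_t(x)=\p(W(t)\preceq x),\qquad W(0)=0.\]

We have $\phi_t\downarrow\phi$. The set $\{w:w\preceq x\}$ is closed, and it lies in the interior of the corresponding set for $x_\varepsilon=x+(\varepsilon,\varepsilon)$. Weak convergence thus gives
\[\phi(x)\le\p(W^{a,b}\preceq x)\le\phi(x_\varepsilon)\le\phi_t(x_\varepsilon).\]
Letting $\varepsilon\downarrow0$ and then $t\to\infty$ proves~\eqref{eq:dual}.

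By~\eqref{eq:cone}, for $w\in\R^2_+$ the relation $w\preceq(u,0)$ is equivalent to $w_1+r_2w_2\le u$. This is the first identity in~\eqref{eq:U}. Taking $s=(\theta,r_2\theta)$ in~\eqref{eq:kernel} we get
\[\e e^{-\theta U_{r_1,r_2}}=\frac{(\mu_1+r_2\mu_2)\,\theta}{\psi(\theta,r_2\theta)}\,\e e^{-\theta V^{a,b}}.\]
The fraction is the Pollaczek--Khinchine transform of the supremum in~\eqref{eq:U}.
\end{proof}

\section{Observing the splitting directly}\label{sec:labels}
Assume~\eqref{eq:stab} and~\eqref{eq:cp}. Consider two queues without any assistance, started empty, each serving last-come-first-served with preemption. Every arrival receives a label in $(0,1)$, which is attached to the work it brings to either queue. Let $p^+(t)$ be the smallest label in queue~1, or $1$ if that queue is empty. Let $p^-(t)$ be the largest label in queue~2, or $0$ if that queue is empty. Take iid variables $\xi_k$, independent of the input, with distribution function
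\[F(p)=\frac{pc_2}{pc_2+(1-p)c_1},\qquad p\in[0,1].\]
The rule is that \emph{the $k$th arrival is labelled by the point of $[p^-(T_k-),p^+(T_k-)]$ nearest to $\xi_k$}.

This rule preserves the inequality $p^-\le p^+$. When busy, server~1 works on the label $p^+$ and server~2 on the label $p^-$. In the state at time $t$, a new label has the distribution function
\[F_t(p)=\begin{cases}0,&p<p^-(t),\\ F(p),&p^-(t)\le p<p^+(t),\\ 1,&p\ge p^+(t).\end{cases}\]
Let $Z^{a,b}(t)\in\R_+^2$ be the work present with labels in $(a,b]$, and put
\[\sigma^{a,b}(t)=\int_0^t\big(F_u(b)-F_u(a)\big)\,\D u.\]

The stationary law of the total workload charges the origin, since a long period without arrivals empties both queues. Hence the labelled process regenerates at the empty state with finite mean cycle length, and it has a stationary version. It also follows that $\sigma^{a,b}(\infty)=\infty$ for $a<b$.

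\begin{thm}\label{thm:labels}
Assume~\eqref{eq:stab} and~\eqref{eq:cp}, and let $0=p_0<\dots<p_N=1$. There are independent $(p_{j-1},p_j)$-systems $W^j$ such that a.s.
\[Z^{p_{j-1},p_j}(t)=W^j\big(\sigma^{p_{j-1},p_j}(t)\big),\qquad t\ge0,\]
and the $\sigma^{p_{j-1},p_j}$ are their clocks from Theorem~\ref{thm:split}. In stationarity, given that queue~2 is empty, the amounts $Z_1^{p_{j-1},p_j}$ are independent and distributed as $V^{p_{j-1},p_j}$.
\end{thm}

The labelling does not depend on the partition, so it realizes all the systems at once. Given that queue~2 is empty, the four variables in~\eqref{eq:iv} have the laws of the work in queue~1 carrying labels in $(a,b]$, $(0,1]$, $(0,b]$ and $(a,1]$.

\begin{proof}
Write $Z^j$ and $\sigma_j$ for the quantities of the interval $I_j=(p_{j-1},p_j]$. Arrivals with a label in $I_j$ occur at rate $\lambda\dot\sigma_j(t)$, and their work vectors are independent of the past and of the label. By lack of memory we may generate them from independent copies $Y^1,\dots,Y^N$ of $Y$. Such an arrival occurs when $\sigma_j$ reaches a jump time of $Y^j$. It brings that jump as its work, and draws its label from $F_{t-}$ conditioned on $I_j$. This is the usual random time change representation~\cite{kurtz}. Since $\sigma_j(\infty)=\infty$, each $Y^j$ is a function of the labelled process.

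Every label equals one of the $\xi_k$, so a.s.\ no point of the partition is ever a label. For such points $p$ define
\[\Lambda_p(t)=\gamma(p)\int_0^t1\{p^-(u)\le p\le p^+(u)\}\,\D u,\qquad \gamma(p)=\frac{c_1c_2}{pc_2+(1-p)c_1}.\]
Then $\Lambda_0$ is $c_2$ times the idle time of server~2, and
\begin{equation}\label{eq:Fgamma}
F(p)\,c+\gamma(p)\,v_p=(0,c_2).
\end{equation}
We claim that between arrivals, for almost every $t$ and each $p\in\{p_1,\dots,p_N\}$,
\begin{equation}\label{eq:ode}
\dot Z^{0,p}=-F_t(p)\,c+\dot\Lambda_0v_0-\dot\Lambda_pv_p.
\end{equation}
If $p<p^-$, no label in $(0,p]$ is in service, and both sides vanish. If $p>p^+$, both sides equal $-c+\dot\Lambda_0v_0$. If $p^-\le p\le p^+$, then queue~1 holds no label in $(0,p]$, queue~2 holds only such labels, and $F_t(p)=F(p)$. Both sides then equal $-(0,c_2)+\dot\Lambda_0v_0$, by~\eqref{eq:Fgamma}.

Taking differences in~\eqref{eq:ode} and adding the arrivals, we obtain
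\[Z^j=Y^j\circ\sigma_j+\Lambda_{p_{j-1}}v_{p_{j-1}}-\Lambda_{p_j}v_{p_j}.\]
The term $\Lambda_{p_{j-1}}$ grows only when $p^-\le p_{j-1}$, in which case $Z^j_2=0$. The term $\Lambda_{p_j}$ grows only when $p^+\ge p_j$, in which case $Z^j_1=0$. So $Z^j$ solves~\eqref{eq:sp} for the path $Y^j\circ\sigma_j$.

Let $(W^j,L^j,M^j)$ be the $(p_{j-1},p_j)$-system driven by $Y^j$. Its composition with $\sigma_j$ solves the same problem. By uniqueness,
\[Z^j=W^j\circ\sigma_j,\qquad L^j\circ\sigma_j=\Lambda_{p_{j-1}},\qquad M^j\circ\sigma_j=\Lambda_{p_j}.\]
Since also $\sum_j\sigma_j(t)=t$, the clocks solve~\eqref{eq:clocks}. This proves the first assertion.

For the second, start with queue~2 empty. In queue~1 place independent amounts $V^{p_{j-1},p_j}$, labelled by the midpoints of the $I_j$, with smaller labels served first. The argument above applies unchanged. By Lemma~\ref{lem:product}, the vector $(Z_1^j(A(x)))_{j\le N}$ has the asserted product law for every $x$, where $A$ is the inverse of $\Lambda_0$. The process reaches the empty state a.s., because its total workload eventually coincides with that of the system started empty. By regeneration, the average over $x\in[0,X]$ of a bounded function of this vector converges a.s., as $X\to\infty$, to its stationary mean given that queue~2 is empty. Taking expectations completes the proof.
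\end{proof}

\section{Concluding remarks}
The merger uses little about the driver. Stationary independent increments allow pieces of independent copies to be interlaced, and the absence of negative jumps keeps the regulators continuous. It does use the dimension, since a frozen system must lie on every face from which the running one can be pushed without cancellation. We do not know an analogue for three queues.

We have not treated $\rho_1\rho_2>1$, which corresponds to $r_1r_2<1$. In particular, we do not obtain a sample path proof of the risk identity $U_{r_1,r_2}\eqd U_{r_1,0}+U'_{0,r_2}$ of~\cite{iv}, whose summands belong to that regime. Finally, the splitting in \S\ref{sec:labels} uses the additional randomness $(\xi_k)$. It would be interesting to know for which drivers the independent systems are determined by their merger.

\end{document}
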